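# Sufficiency of band variances and a sharp white-noise limit for ensembles of locally stationary Gaussian fields on the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble filter regularized by a spatial model has to estimate a local spectrum from a few random fields. The exact likelihood is intractable, so the ensemble is reduced to sample variances of bandpass filtered members, which are then treated as independent. We study when simplifications of this kind are justified.

We consider $K$ independent Gaussian fields on the sphere that have maximal wavenumber $n$ and obey the locally stationary convolution model. The spectral function is bounded above and below. It has Hölder smoothness $s<4$ in location and scaled wavenumber, and it does not depend on location near the truncation wavenumber. We prove that, as $n\to\infty$, the ensemble is equivalent in Le Cam's sense to an observation of the logarithm of the local spectrum in white noise if and only if $K=o(n^{s-2})$. The obstruction beyond this threshold is an uncertainty principle. Under the same condition, the sample band variances of an explicit filter bank are asymptotically sufficient. For every hyperprior on this class and every observation model, they yield asymptotically the same posterior distribution in a single analysis step as the whole ensemble, in total variation.

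## 1. Introduction

In ensemble data assimilation, the flow-dependent part of the prior covariance is learned from a sample that is much smaller than the state vector. Tsyrulnikov and Sotskiy (2024), hereafter TS, regularize this problem with a non-parametric convolution model on the sphere. Its parameter is a *local spectrum*, a function of location and wavenumber.

Their estimator rests on two simplifications. The ensemble is replaced by sample variances of bandpass filtered members (*band variances*). The likelihood is then replaced by a composite likelihood, in which different bands and locations are independent. For a stationary field, the sample variances at individual wavenumbers are sufficient and independent, so nothing is lost. For a non-stationary field, TS adopt both steps on computational grounds.

This leaves two questions. How much information on the local spectrum does the ensemble contain? And can band variances retain all of it?

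### 1.1. Related work

The following lines of research bear on these questions.

1. Bandpass filtering as a way to estimate evolving spectra goes back to Priestley (1965). For locally stationary time series, Dahlhaus (2000) approximated the Gaussian likelihood using the preperiodogram of Neumann and von Sachs (1997). On the sphere, Durastanti et al. (2013) studied a wavelet Whittle likelihood for isotropic fields.

2. Kasanický et al. (2015) and Al-Ghattas et al. (2024) bound the errors of structured covariance estimators. Tong (2018) and Cheng et al. (2026) analyze localized filters. TS give a consistency result for their estimator as the ensemble grows. These results concern particular estimators or particular loss functions.

3. Le Cam's theory compares statistical models for all bounded losses at once. Regression and density estimation are asymptotically equivalent to white-noise models (Brown and Low, 1996; Nussbaum, 1996). For regression on a $D$-dimensional domain, the critical smoothness is $D/2$ (Reiß, 2008). Kroll (2025) treats regression on spheres.

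4. The results closest to ours concern time series. Golubev et al. (2010) proved equivalence with white noise for a stationary Gaussian series, and Butucea et al. (2024) did so for a locally stationary one. The general theorem of the latter paper requires the covariance of $N$ variables to be well approximated in a linear space of dimension $p$, with $p^{10}\log N=o(N)$. Our problem has $p$ of order $N^{3/(2s)}$, which can approach $N^{3/4}$.

### 1.2. Motivation and contributions

A neural Bayes estimator such as that of TS can be no better than its inputs, and its hyperprior changes from one application to another. We therefore seek statements that hold for every hyperprior. We let the resolution $n$ tend to infinity and allow the ensemble size $K$ to stay fixed or to grow.

Under the constraints of section 3.2, our contributions are:

- A description of the information in the ensemble. For smoothness $s<4$, the ensemble is asymptotically equivalent to an explicit white-noise model if and only if $K=o(n^{s-2})$. To our knowledge, this is the first such theorem for a non-stationary covariance in more than one dimension.
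- A threshold of a different origin from that in regression. The local spectrum depends on three variables, yet with a fixed ensemble the critical smoothness is $2$ and not $3/2$. It rises further as the ensemble grows.
- A filter bank whose band variances are asymptotically sufficient, with an explicit error bound. The same bound applies to the posterior distribution of the whole analyzed field.

Section 2 recalls how experiments are compared, and section 3 defines the model. The theorems are stated in section 4 and applied to the analysis step in section 5. Their proofs are in Appendices A–E.

## 2. Background on the comparison of experiments

An *experiment* is a family $\mathcal E=(\mathbb P_\sigma)_{\sigma\in\Theta}$ of distributions on a standard Borel space. If $\mathcal F=(\mathbb Q_\sigma)_{\sigma\in\Theta}$ is another, put

$$
\operatorname{def}(\mathcal E,\mathcal F)=\inf_{\mathsf M}\sup_{\sigma\in\Theta}\operatorname{TV}(\mathsf M\mathbb P_\sigma,\mathbb Q_\sigma),\qquad
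\Delta(\mathcal E,\mathcal F)=\max\{\operatorname{def}(\mathcal E,\mathcal F),\operatorname{def}(\mathcal F,\mathcal E)\}. \tag{1}
$$

Here TV is the total variation distance and $\mathsf M$ runs over Markov kernels. Two sequences of experiments are *asymptotically equivalent* if $\Delta\to0$. Every procedure in one of them then has a counterpart in the other with asymptotically the same risk, uniformly over $\sigma$ and over losses with values in $[0,1]$ (Le Cam, 1986). An experiment is at distance zero from its reduction to a sufficient statistic.

We use one elementary bound. Suppose the eigenvalues of $B$ and $B'$ lie in a fixed compact subset of $(0,\infty)$. The formula for Gaussian relative entropy and Pinsker's inequality give

$$
\operatorname{TV}\big(\mathcal N(0,B)^{\otimes K},\mathcal N(0,B')^{\otimes K}\big)\le C\sqrt K\,\|B-B'\|_F, \tag{2}
$$

where $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm. The same holds with $B^{-1}-B'^{-1}$ on the right.

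## 3. Spatial model

### 3.1. Convolution model

Let $\rho(x,y)$ be the great-circle distance on $\mathbb S^2$. Let $\Pi_\ell$ be the projection onto spherical harmonics of degree $\ell$. Its kernel is $m_\ell P_\ell(\cos\rho)$, where $m_\ell=(2\ell+1)/(4\pi)$ and $P_\ell$ is the Legendre polynomial. The state space $\mathbb H$ consists of the real functions of degree at most $n$, and $\Pi$ is the projection onto it.

For a function $a(x,\omega)$ on $\mathbb S^2\times[0,1]$, write $a_\ell=a(\cdot,\ell/n)$. We identify a function on the sphere with the operator of multiplication by it. Define operators on $\mathbb H$ by

$$
W(a)=\Pi\sum_{\ell=0}^n a_\ell\,\Pi_\ell,\qquad S(a)=\tfrac12\big(W(a)+W(a)^{\mathsf T}\big),\qquad A(a)=\tfrac12\big(W(a)-W(a)^{\mathsf T}\big). \tag{3}
$$

The field is $\xi=W(\sigma)\alpha$, where $\alpha$ is white noise. This is the convolution model of TS, truncated at degree $n$. Its *spectral function* is $\sigma$, its local spectrum is $f=\sigma^2$, and its covariance is $B_\sigma=W(\sigma)W(\sigma)^{\mathsf T}$.

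The *ensemble experiment* $\mathcal E_n$ consists of $K=K_n\ge1$ independent copies $\xi^{(1)},\dots,\xi^{(K)}$. Their joint law is denoted by $\mathbb P_\sigma$. We put $N=Kn^2$, which is the order of the number of scalar data.

### 3.2. Constraints

Fix $s>0$, $M>1$ and a dyadic rational $\omega_1\in(0,1)$, which may be arbitrarily close to one. By $C^s$ we mean the functions whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$. The norm is the usual one, with $\|1\|_{C^s}=1$.

The parameter set $\Theta$ consists of all $\sigma$ such that:

1. $\|\sigma\|_{C^s(\mathbb S^2\times[0,1])}\le M$;
2. $\sigma\ge1/M$;
3. $\sigma(x,\omega)$ does not depend on $x$ for $\omega\ge\omega_1$.

The first constraint expresses local stationarity and smoothness of the local spectra. Correlations extend over a few mesh sizes, whereas the spectrum varies on the scale of the sphere. The second constraint is a uniform version of the positivity required by TS.

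The third constraint is ours. It leaves a margin below the truncation wavenumber, so that the modulated harmonics remain resolved. The spectrum within this margin is still unknown.

### 3.3. White-noise model

Suppose that an area $dx$ supplied $Km_\ell\,dx$ independent $\mathcal N(0,\sigma_\ell^2(x))$ variables at each wavenumber $\ell$. This is the idealization behind a composite likelihood. The Fisher information on $\log\sigma_\ell(x)$ would then be $2Km_\ell\,dx$.

Accordingly, the *white-noise experiment* $\mathcal G_n$ consists of

$$
Z_\ell(x)=\log\sigma_\ell(x)+(2Km_\ell)^{-1/2}\alpha_\ell(x),\qquad \ell=0,\dots,n, \tag{4}
$$

where the $\alpha_\ell$ are independent standard white noises on $\mathbb S^2$. Equivalently, $\log\sigma$ is observed in white noise of variance $1/(2K)$ in the Hilbert space $\mathbb L$ with

$$
\langle a,b\rangle=\sum_{\ell=0}^n m_\ell\int a_\ell b_\ell\,dx,\qquad |a|^2=\langle a,a\rangle .
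$$

## 4. Information contained in the ensemble

### 4.1. Bandpass filters

Let $r_0\ge2$ be a power of two such that $r_0\omega_1$ is an integer. Let $J$ be a power of two with $r_0\le J\le\sqrt n$, and divide $[0,1]$ into $J$ equal cells. Let $h_0,\dots,h_{3J}$ be the nodal basis of the continuous piecewise cubic functions on these cells, with nodes $j/(3J)$.

Choose smooth functions $\chi_j$ with values in $[0,1]$ that equal one within distance $1/J$ of the support of $h_j$ and vanish beyond distance $2/J$. Our filters are

$$
H_j^\pm=\sum_{\ell=0}^n\big(\chi_j\pm\tfrac12h_j\big)(\ell/n)\,\Pi_\ell .
$$

Their transfer functions are non-negative and occupy $O(n/J)$ wavenumbers each. The sample band variances are

$$
d_j^\pm(x)=\frac1K\sum_{k=1}^K\big(H_j^\pm\xi^{(k)}\big)^2(x).
$$

Let $T$ be the vector of spherical harmonic coefficients, up to degree $J$, of the differences $d_j^+-d_j^-$. It has $(3J+1)(J+1)^2$ entries. These differences play the role of a smoothed preperiodogram.

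### 4.2. Sufficiency of the band variances

**Theorem 1.** *Let $2<s<4$. There are constants $c,C>0$, depending only on $s,M,\omega_1$, with the following property. If $\sqrt K\,nJ^{-s}\le c$, then there are Gaussian laws $\mathbb P'_\sigma$ on $\mathbb H^K$ such that*

$$
\sup_{\sigma\in\Theta}\operatorname{TV}(\mathbb P_\sigma,\mathbb P'_\sigma)\le C\sqrt K\,nJ^{-s}. \tag{5}
$$

*Up to a term that depends on $\sigma$ but not on the data, the log-density of $\mathbb P'_\sigma$ is*

$$
-\frac K4\sum_{j=0}^{3J}\int g_j(x)\,\big(d_j^+(x)-d_j^-(x)\big)\,dx, \tag{6}
$$

*where $g_j$ is the projection of $\sigma^{-2}(\cdot,j/(3J))$ onto degrees at most $J$. In particular, $T$ is sufficient for $(\mathbb P'_\sigma)$, and reducing the ensemble to $T$ changes $\mathcal E_n$ by at most $2C\sqrt K\,nJ^{-s}$ in the distance $\Delta$.*

If $K=o(n^{s-2})$, then $N^{1/(2s)}=o(\sqrt n)$. We can then choose $J\le\sqrt n$ so that $J/N^{1/(2s)}$ tends to infinity as slowly as we wish. Thus slightly more than $N^{3/(2s)}$ numbers carry asymptotically all the information in the ensemble. This includes the case of a single member.

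### 4.3. White-noise limit

**Theorem 2.** *Let $0<s<4$, and let $K=K_n\ge1$ be any sequence of integers. Then*

$$
\Delta(\mathcal E_n,\mathcal G_n)\to0\quad\Longleftrightarrow\quad K=o(n^{s-2}).
$$

*If the condition fails, then $\limsup_n\operatorname{def}(\mathcal E_n,\mathcal G_n)>0$.*

The last statement says that, beyond the threshold, the white-noise model credits the ensemble with information it does not have. For $s\ge4$, inclusion of Hölder classes gives equivalence whenever $K=O(n^\kappa)$ with $\kappa<2$. The question is therefore settled, at every smoothness, for all ensembles that are polynomially smaller than the state dimension.

The threshold has a simple meaning. Consider a perturbation of $\sigma$ that oscillates at frequency $q$ in $x$ and at frequency $r$ in $\omega$. When $qr$ is of order $n$, multiplication in physical space and filtering in spectral space are far from commuting. A fixed fraction of the perturbation of $W$ is then antisymmetric, and at $\sigma=1$ this part has no first-order effect on the covariance. With $q$ and $r$ of order $\sqrt n$, the class $\Theta$ permits an amplitude of order $n^{-s/2}$. This reaches the noise level $N^{-1/2}$ when $K$ is of order $n^{s-2}$. Appendix E makes the argument precise.

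### 4.4. Outline of the proofs

Appendix A shows that $S$ turns products of functions into symmetrized products of operators, with a Frobenius error of order $n^{1-s/2}$. Cancellation of first-order terms under symmetrization is familiar from the Weyl calculus. We need it on the sphere and at low smoothness. Theorem 1 then follows in Appendix B.

For Theorem 2, we reveal the ensemble gradually along the diffusion of Föllmer (1985). A running pilot estimate linearizes its drift. An isometry, built scale by scale in Appendix C, converts its increments into observations of $\log\sigma$. These are weighted so that the total information at every location and wavenumber is exactly $2K$. Girsanov's theorem bounds the error (Appendix D).

Several ingredients have precedents. Eldan et al. (2020) use martingale embeddings to prove high-dimensional central limit theorems. Dalalyan and Reiß (2006) compare diffusion experiments by coupling their likelihoods. Multiscale couplings and localization by a pilot estimate are standard in equivalence theory (Nussbaum, 1996; Carter, 2002).

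## 5. Consequences for the analysis

Let $\sigma$ be drawn from an arbitrary hyperprior on $\Theta$. Let the truth $\mathbf x$ and the observations $\mathbf y$ take values in standard Borel spaces and have any joint law given $\sigma$. We assume that they are independent of the ensemble given $\sigma$. The observation network may be irregular, and the observation model may be nonlinear or non-Gaussian.

**Corollary 3.** *Under the assumptions of Theorem 1,*

$$
\mathbb E\operatorname{TV}\Big(\operatorname{Law}\big(\sigma,\mathbf x\mid\xi^{(1)},\dots,\xi^{(K)},\mathbf y\big),\ \operatorname{Law}\big(\sigma,\mathbf x\mid T,\mathbf y\big)\Big)\le4C\sqrt K\,nJ^{-s}.
$$

*Proof.* Let $\tau$ be the bound in (5). Replacing $\mathbb P_\sigma$ by $\mathbb P'_\sigma$ changes the joint law of all the variables by at most $\tau$. If two joint laws are within $\tau$ of each other, their conditional laws given any statistic are within $2\tau$ on average. Apply this to both conditionings. Under the modified law the two posteriors coincide, because $T$ is sufficient. ∎

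Theorem 2 also carries over to the analysis, since the kernels in (1) act on the ensemble alone. If $K=o(n^{s-2})$, then for any loss with values in $[0,1]$ the optimal Bayes or minimax risk of the analysis can be computed, up to $o(1)$, with the ensemble replaced by (4).

## 6. Discussion and conclusions

For the model of section 3 and ensembles below the threshold, the reduction to band variances can be made asymptotically lossless. The ensemble then amounts to a noisy image of the log-spectrum with a known noise level. Independence across locations and wavenumbers turns out to be an approximation for *small* ensembles. A larger ensemble resolves finer features of the local spectrum, and these eventually meet the uncertainty principle.

Theorem 1 concerns our filter bank and uses the band variances at all locations jointly. It does not show that an estimator acting on each grid point separately is lossless. Nor do we claim that $K=o(n^{s-2})$ is necessary for sufficiency; necessity is proved for the white-noise limit only.

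We treat one analysis step with independent Gaussian members, and we do not study the dependence created by cycling. The proofs use all three constraints of section 3.2. Spectra with unbounded dynamic range and non-stationarity at the truncation wavenumber remain open. So does the case $s\ge4$ with $K$ near or above $n^2$.

## Appendix A. Products of convolution operators

In Appendices A–D we assume that $2<s<4$ and that $n$ is large, and we put

$$
\varepsilon_n=n^{1-s/2}.
$$

Let $\mathcal A$ be the algebra of $C^s$ functions that satisfy constraint 3. Functions taken from $\mathcal A$ range over a fixed bounded set. The sign $\lesssim$ hides constants that depend only on this bound and on $s,M,\omega_1$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the $L^2$ norm.

### A.1. Preliminaries

The kernel of $\Pi_\ell$ equals $m_\ell$ on the diagonal. Hence

$$
\|g\Pi_\ell\|_F^2=m_\ell\|g\|_2^2,\qquad \|S(a)\|_F\le\|W(a)\|_F\le|a|. \tag{A.1}
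$$

If $g$ has degree at most $q$, then $\Pi_\ell g\Pi_{\ell'}=0$ for $|\ell-\ell'|>q$. We also use Jackson's theorem (Ragozin, 1971): the best uniform approximation of $g\in C^\nu(\mathbb S^2)$ by functions of degree at most $q$ has error at most $C_\nu(1+q)^{-\nu}\|g\|_{C^\nu}$.

*Radial kernels.* For a finitely supported sequence $b$, put $u_b(\rho)=\sum_\ell b_\ell m_\ell P_\ell(\cos\rho)$, regarded as a function on the sphere. Then $\|u_b\|_2^2=\sum m_\ell b_\ell^2$. The three-term recurrence for $P_\ell$ gives

$$
(1-\cos\rho)\,u_b=u_{\tilde b},\qquad
\tilde b_\ell=\frac{\ell(2b_\ell-b_{\ell+1}-b_{\ell-1})+b_\ell-b_{\ell+1}}{2\ell+1}. \tag{A.2}
$$

Since $1-\cos\rho\asymp\rho^2$, summation by parts yields

$$
\|\rho\,u_b\|_2^2\asymp\sum_\ell(\ell+1)(b_{\ell+1}-b_\ell)^2. \tag{A.3}
$$

*Transposition.* Continue $(a_\ell)$ beyond $\ell=n$ to a finitely supported sequence, and put $\widetilde W(a)=\sum_{\ell\ge0}a_\ell\Pi_\ell$. This operator has kernel $u_{a(x)}(\rho(x,y))$, and $W(a)=\Pi\widetilde W(a)\Pi$.

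The mean of $(g(x)-g(y))^2$ over pairs of points at distance $\rho$ is at most $\rho^2$ times the mean of $|\nabla g|^2$. This follows from the Cauchy–Schwarz inequality along geodesics and rotation invariance. Apply it to $g(x)=u_{a(x)}(\rho)$ for each $\rho$, and use (A.3). We obtain

$$
\|A(a)\|_F^2\lesssim\sum_{\ell\ge0}(\ell+1)\,\|\nabla(a_{\ell+1}-a_\ell)\|_2^2 . \tag{A.4}
$$

*Extension.* We extend each $a\in\mathcal A$ in $\omega$ by higher-order reflection and a cutoff. The extension has comparable $C^s$ norm, is supported in $-1<\omega<2$, and is independent of $x$ for $\omega\ge\omega_1$.

Expand it in real trigonometric functions $e_i(\omega)$ of period 3, ordered by frequency:

$$
a=\sum_{i\ge1}a^{[i]}(x)e_i(\omega),\qquad \|a^{[i]}\|_\infty\lesssim i^{-s},\qquad \|\nabla a^{[i]}\|_\infty\lesssim i^{1-s}. \tag{A.5}
$$

With $F_i=\Pi a^{[i]}\Pi$ and $E_i=\sum_{\ell\le n}e_i(\ell/n)\Pi_\ell$, we have $W(a)=\sum_iF_iE_i$. In particular, $\|W(a)\|\lesssim1$.

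### A.2. The product rule

**Lemma A.1.** *For $a,b\in\mathcal A$,*

$$
\|W(a)W(a)^{\mathsf T}-S(a^2)\|_F\lesssim\varepsilon_n,\qquad
\|S(a)S(b)+S(b)S(a)-2S(ab)\|_F\lesssim\varepsilon_n .
$$

*Proof.* Write $W,S,A$ for the operators (3) associated with $a$. We have the identity

$$
S^2=\tfrac12\big(WW^{\mathsf T}+W^{\mathsf T}W\big)+A^2 .
$$

We show that $WW^{\mathsf T}-S(a^2)$, $W^{\mathsf T}W-S(a^2)$ and $A^2$ all have Frobenius norm $O(\varepsilon_n)$. This proves the first claim, and the second follows by polarization.

*Step 1: the product $WW^{\mathsf T}$.* Choose $s/2<\kappa<\kappa'<\min(2,s-1)$. Let $\psi$ be bounded in $C^{\kappa'}$ and supported in $[-1,2]$, and identify it with the sequence $\psi(\ell/n)$. We claim that

$$
\|\rho^\kappa u_\psi\|_2\lesssim n^{1-\kappa}\sqrt{\log n}\lesssim\varepsilon_n. \tag{A.6}
$$

Differences of successive mollifications give $\psi=\sum_{j\ge0}\psi_j$, with $\|\psi_j'\|_\infty\lesssim2^{j(1-\kappa')}$ and $\|\psi_j''\|_\infty\lesssim2^{j(2-\kappa')}$. By (A.3) and (A.2),

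$$
\|\rho\,u_{\psi_j}\|_2\lesssim2^{j(1-\kappa')},\qquad
\|\rho^2u_{\psi_j}\|_2\lesssim2^{j(2-\kappa')}\,n^{-1}\sqrt{\log n}.
$$

Hölder's inequality gives $\|\rho^\kappa u_{\psi_j}\|_2\lesssim2^{j(\kappa-\kappa')}n^{1-\kappa}\sqrt{\log n}$. Summing over $j$ proves (A.6).

Since $a_\ell$ is constant for $\ell>n$, we have $WW^{\mathsf T}=\Pi\widetilde W(a)\widetilde W(a)^{\mathsf T}\Pi$. Therefore $WW^{\mathsf T}-S(a^2)$ is the compression to $\mathbb H$ of the operator with kernel

$$
-\tfrac12\sum_\ell m_\ell P_\ell(\cos\rho)\,\big(a_\ell(x)-a_\ell(y)\big)^2 .
$$

Fix $x$ and a unit-speed geodesic $y_\tau$ starting at $x$. Then

$$
\big(a(y_\rho,\cdot)-a(x,\cdot)\big)^2=\int_0^\rho\tau\,\psi^\tau\,d\tau,\qquad
\psi^\tau=2\,\frac{a(y_\tau,\cdot)-a(x,\cdot)}{\tau}\,\partial_\tau a(y_\tau,\cdot).
$$

The functions $\psi^\tau$ are bounded in $C^{s-1}$. By Cauchy–Schwarz, the squared kernel at $(x,y_\rho)$ is at most

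$$
\rho\int_0^\rho\tau^2u_{\psi^\tau}(\rho)^2\,d\tau\le\int_0^\pi\tau^{3-2\kappa}\,\rho^{2\kappa}u_{\psi^\tau}(\rho)^2\,d\tau .
$$

Integrate against $\sin\rho\,d\rho$ using (A.6), and then over $\tau$, the direction of the geodesic, and $x$. Since $\kappa<2$, the result is $O(\varepsilon_n^2)$.

*Step 2: the product $W^{\mathsf T}W$.* Put $W_0=\sum_{\ell\le n}a_\ell\Pi_\ell$, so that $W=\Pi W_0$. For $\ell<\omega_1n$, approximate $a_\ell$ by a function of degree at most $(1-\omega_1)n$. Jackson's theorem and (A.1) give $\|W_0-W\|_F\lesssim n^{1-s}$. Since $W_0^{\mathsf T}W_0-W^{\mathsf T}W=(W_0-W)^{\mathsf T}(W_0-W)$, it suffices to treat $W_0^{\mathsf T}W_0-S(a^2)$.

The $(\ell,\ell')$ block of this operator is $-\frac12\Pi_\ell D^2\Pi_{\ell'}$, where $D=a_\ell-a_{\ell'}$. Let $j=|\ell-\ell'|\ge1$. Then $\|D\|_{C^{s-1}}\lesssim j/n$ and $\|D\|_{C^s}\lesssim1$. The best approximation $p$ of $D$ with degree less than $j/2$ satisfies

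$$
\|D-p\|_\infty\lesssim j^{-s}\min(1,j^2/n),\qquad\|D+p\|_\infty\lesssim j/n,\qquad \Pi_\ell\,p^2\,\Pi_{\ell'}=0 .
$$

There are $O(n)$ blocks for each $j$, and $m_{\ell'}\lesssim n$. By (A.1), the squared Frobenius norm is at most a constant times

$$
\sum_{j\ge1}j^{2-2s}\min(1,j^2/n)^2\le\sum_{j\ge1}j^{2-2s}(j^2/n)^{s-2}\lesssim\varepsilon_n^2 .
$$

*Step 3: the term $A^2$.* By (A.4), $\|A\|_F\lesssim1$. It remains to show that $\|A\|\lesssim\varepsilon_n$, where $2A=\sum_i[F_i,E_i]$.

Put $U_\tau=\sum_{\ell\le n}e^{\mathrm i\tau\ell}\Pi_\ell$. If $p$ has degree at most $q$, then $U_\tau pU_{-\tau}$ is a trigonometric polynomial in $\tau$ of degree at most $q$. Bernstein's inequality, applied to its matrix elements, gives $\|[\Pi p\Pi,U_\tau]\|\le q|\tau|\,\|p\|_\infty$. Hence

$$
\|[\Pi p\Pi,E_i]\|\lesssim\min(1,qi/n)\,\|p\|_\infty .
$$

Let $\nu=s/2-1\in(0,1)$. By Jackson's theorem and (A.5), $a^{[i]}$ is a sum over $q=1,2,4,\dots$ of functions of degree at most $q$ whose sup norms are $\lesssim\min(i^{-s},i^{1-s}/q)\le i^{\nu-s}q^{-\nu}$. Thus

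$$
\|[F_i,E_i]\|\lesssim i^{\nu-s}\sum_qq^{-\nu}\min(1,qi/n)\lesssim i^{\nu-s}(i/n)^\nu=i^{-2}\varepsilon_n .
$$

Summing over $i$ completes the proof. ∎

**Lemma A.2.** *Let $v,b\in\mathcal A$ with $v\ge M^{-2}$. The eigenvalues of $S(v)$ lie in a fixed compact subset of $(0,\infty)$. If $S(v)X+XS(v)=2S(b)$, then $\|X-S(b/v)\|_F\lesssim\varepsilon_n$.*

*Proof.* Put $c=M^{-2}/2$ and $a=\sqrt{v-c}$. Lemma A.1 gives $S(v)=cI+W(a)W(a)^{\mathsf T}+O(\varepsilon_n)$, which proves the first claim.

By the same lemma, $D=X-S(b/v)$ satisfies $\|S(v)D+DS(v)\|_F\lesssim\varepsilon_n$. In an eigenbasis of $S(v)$, this operation multiplies each entry of $D$ by a sum of two eigenvalues. The second claim follows. ∎

## Appendix B. Proof of Theorem 1: Sufficiency of the band variances

Let $R$ be the largest power of two not exceeding $\sqrt n$. In Appendices B–D, $r$ runs over the powers of two from $r_0$ to $R$.

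Let $V_r$ be the space of functions that are continuous and piecewise cubic in $\omega$ on $r$ equal cells, have degree at most $r$ in $x$, and satisfy constraint 3. These spaces are nested, and $\dim V_r\lesssim r^3$. Let $\mathcal I_r:\mathcal A\to V_r$ be nodal interpolation in $\omega$ followed by $L^2$ projection in $x$. Jackson's theorem and the error bound for cubic interpolation give

$$
|a-\mathcal I_ra|\lesssim nr^{-s},\qquad|\mathcal I_ra|\lesssim n\|a\|_\infty . \tag{B.1}
$$

By Lemmas A.1 and A.2, $\|B_\sigma^{-1}-S(1/f)\|_F\lesssim\varepsilon_n\le nJ^{-s}$. Put $a=\mathcal I_J(1/f)=\sum_jg_jh_j$. Then (A.1) and (B.1) give

$$
\|B_\sigma^{-1}-S(a)\|_F\lesssim nJ^{-s}.
$$

If the constant $c$ in the theorem is small, then $n$ is large and $S(a)$ is uniformly positive definite. Define $\mathbb P'_\sigma=\mathcal N(0,S(a)^{-1})^{\otimes K}$. The bound (5) follows from (2).

It remains to compute the density. Write $h_j\xi$ and $\chi_j\xi$ for the filtered versions of $\xi$. The function $g_j$ has degree at most $J\le n/J$. Hence, within $\mathbb H$, the product $g_j\cdot(h_j\xi)$ contains only wavenumbers at which $\chi_j=1$. Consequently,

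$$
\int g_j\big[(H_j^+\xi)^2-(H_j^-\xi)^2\big]\,dx=2\int(\chi_j\xi)\,g_j\,(h_j\xi)\,dx=2\int\xi\,g_j\,(h_j\xi)\,dx .
$$

The sum over $j$ equals $2\int\xi\,S(a)\xi\,dx$, which proves (6). The statements on $T$ follow from the factorization criterion and the triangle inequality for $\Delta$. ∎

## Appendix C. An approximate isometry

Here we study the map $a\mapsto S(a)\xi$ on the spaces $V_r$.

Write $a\in V_r$ as $\sum_jg_j(x)h_j(\omega)$ in the nodal basis. Let $M_j$ be the sum of $m_\ell$ over those $\ell$ for which $\ell/n$ lies in the support of $h_j$. Each cell contains at least $\sqrt n-1$ wavenumbers. On the right half of a cell, $m_\ell$ is comparable with its maximum over that cell and its neighbors. Equivalence of norms for cubic polynomials therefore gives

$$
|a|^2\asymp\sum_jM_j\|g_j\|_2^2,\qquad M_j\gtrsim(n/r)^2. \tag{C.1}
$$

Extend $a$ linearly to zero on $[1,1+1/r]$, and by zero beyond. The same argument gives

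$$
\sum_{\ell\ge0}(\ell+1)\|a_\ell\|_2^2\lesssim|a|^2,\qquad
\sum_{\ell\ge0}(\ell+1)\|a_{\ell+1}-a_\ell\|_2^2\lesssim(r/n)^2|a|^2. \tag{C.2}
$$

By constraint 3, the range of $a_\ell\Pi_\ell$ lies in $\mathbb H$ for every $\ell\le n$. In particular, $\widetilde W(a)$ commutes with $\Pi$.

### C.1. Mean of the squared norm

**Lemma C.1.** *For $a\in V_r$ and $v\in\mathcal A$,*

$$
\big|\operatorname{tr}\big(S(a)^2S(v)\big)-\langle a,va\rangle\big|\lesssim b_r|a|^2,\qquad b_r=(r^2/n)^2+(r/n)^{s/2}.
$$

*Proof.* Write $W,S,A$ for the operators associated with $a$. Define a map on matrices by $\mathcal M X=\sum_{\ell\le n}\Pi v_\ell X\Pi_\ell$. It is self-adjoint for the Frobenius inner product, and its norm is at most $\|v\|_\infty$. We have $\mathcal MW=W(va)$ and $\langle W,\mathcal MW\rangle_F=\langle a,va\rangle$. Since $S=W-A$,

$$
\langle S,\mathcal MS\rangle_F=\langle a,va\rangle-2\langle A,A(va)\rangle_F+\langle A,\mathcal MA\rangle_F .
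$$

Functions of degree at most $r$ satisfy $\|\nabla g\|_2\lesssim r\|g\|_2$, and $v$ is bounded in $C^2$. So (A.4) and (C.2) give $\|A\|_F+\|A(va)\|_F\lesssim(r^2/n)|a|$. The last two terms above are therefore $O((r^2/n)^2|a|^2)$.

Now expand $v$ as in (A.5), with $F_i=\Pi v^{[i]}\Pi$. Then $\mathcal MS=\sum_iF_iSE_i$. Cyclicity of the trace gives

$$
\operatorname{tr}\big(S^2S(v)\big)-\langle S,\mathcal MS\rangle_F=\tfrac12\sum_i\big\langle[F_i,S],[E_i,S]\big\rangle_F .
$$

The commutator $[F_i,S]$ is the compression of the commutator of $v^{[i]}$ with the symmetric part of $\widetilde W(a)$. Commuting with $v^{[i]}$ multiplies a kernel by $v^{[i]}(x)-v^{[i]}(y)=O(i^{1-s}\rho)$. By (A.3) and (C.2),

$$
\|[F_i,S]\|_F\lesssim i^{1-s}(r/n)\,|a| .
$$

The blocks of $S$ vanish for $|\ell-\ell'|>r$, so

$$
\|[E_i,S]\|_F\lesssim\min(1,ir/n)\,|a|\le(ir/n)^{s/2-1}|a| .
$$

The sum over $i$ is thus at most a constant times $(r/n)^{s/2}|a|^2\sum_ii^{-s/2}$, and this series converges. ∎

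### C.2. Fluctuations of the squared norm

We use two published inequalities.

The first follows from Theorem 3.1 of Krahmer et al. (2014) and Dudley's entropy bound. Let $\mathcal X$ be a set of matrices of Frobenius norm at most one, and let $\mathsf N(u)$ be its covering number in the operator norm. Put $\Gamma=\sup_{X\in\mathcal X}\|X\|+\int_0^\infty\sqrt{\log\mathsf N(u)}\,du$. For a standard Gaussian vector $z$, the variable $\sup_{X\in\mathcal X}\big|\|Xz\|_2^2-\|X\|_F^2\big|$ has $L^4$ norm at most $C\Gamma(1+\Gamma)$.

The second is the dual Sudakov inequality (Ledoux and Talagrand, 1991, section 3.3). The covering number of a Euclidean unit ball in a seminorm $\|\cdot\|_*$ satisfies $\log\mathsf N(u)\le C(\mathbb E\|z\|_*/u)^2$.

**Lemma C.2.** *Let $z^{(1)},\dots,z^{(K)}$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb H$, with $\|\Sigma\|\lesssim1$. Put*

$$
\zeta_r=\sup_{a\in V_r,\ |a|\le1}\Big|\frac1K\sum_k\|S(a)z^{(k)}\|_2^2-\operatorname{tr}\big(S(a)^2\Sigma\big)\Big| .
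$$

*Then $(\mathbb E\zeta_r^4)^{1/4}\lesssim N^{-1/2}r^2\log^3r$.*

*Proof.* Since $r\le n/r$, the operators $W(g_jh_j)$ and $W(g_{j'}h_{j'})$ have orthogonal row spaces and orthogonal ranges once $|j-j'|$ exceeds a fixed constant. Hence $\|S(a)\|\lesssim\max_j\|g_j\|_\infty$. By (C.1) and the bound $\|g_j\|_\infty\lesssim r\|g_j\|_2$, we have $|g_j(x)|\lesssim(r^2/n)|a|$.

Let $a$ be a standard Gaussian vector in $V_r$. Each $g_j(x)$ then has standard deviation $O(r^2/n)$. By Bernstein's inequality, $\|g_j\|_\infty$ is comparable with the maximum of $|g_j|$ over a net of $O(r^2)$ points. Therefore

$$
\mathbb E\|S(a)\|\lesssim\Gamma_0:=(r^2/n)\sqrt{\log r}.
$$

Apply the dual Sudakov inequality for $u\ge\Gamma_0/\dim V_r$. For smaller $u$, use the volume bound $\log\mathsf N(u)\le\dim V_r\cdot\log(1+C\Gamma_0/u)$. The entropy integral of $\{S(a):a\in V_r,\ |a|\le1\}$ is then $O(\Gamma_0\log r)$.

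The matrices $K^{-1/2}I_K\otimes S(a)\Sigma^{1/2}$ have bounded Frobenius norm, and for them $\Gamma\lesssim N^{-1/2}r^2\log^{3/2}r$. Since $r^2\le\sqrt N$, the first inequality gives the claim. ∎

### C.3. Correction to an exact isometry

The next lemma matches the distortion at each scale with the component of a vector at that scale. Large distortions at fine scales then do little harm to smooth functions.

**Lemma C.3.** *Let $\{0\}=X_0\subset X_1\subset\dots\subset X_m$ be Euclidean spaces. Let $L$ be a linear map from $X_m$ to a Euclidean space of at least the same dimension. Put*

$$
\eta_j=\sup\big\{\big|\|La\|^2-1\big|:a\in X_j,\ \|a\|=1\big\}.
$$

*There is a linear isometry $U$, depending measurably on $L$ and on the inner product, such that*

$$
\|La-Ua\|\le5\sum_{j=1}^m\eta_j\operatorname{dist}(a,X_{j-1})\qquad(a\in X_m).
$$

*Proof.* Choose nested spaces $X_j'\supset LX_j$ with $\dim X_j'=\dim X_j$. Let $L_j$ be the block of $L$ that maps $X_j\ominus X_{j-1}$ to $X_j'\ominus X_{j-1}'$. On $X_j\ominus X_{j-1}$, let $U$ be the isometric factor in the polar decomposition of $L_j$. Degenerate cases are resolved measurably by completing with vectors from a fixed basis.

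Take a unit vector $a\in X_j\ominus X_{j-1}$. If $\eta_j>1/2$, then $\|La-Ua\|\le1+\sqrt{1+\eta_j}\le5\eta_j$.

If $\eta_j\le1/2$, then $X'_{j-1}=LX_{j-1}$, and $|\langle La,Lb\rangle|\le\eta_j\|b\|$ for $b\in X_{j-1}$. So the component of $La$ in $X'_{j-1}$ has norm at most $\sqrt2\,\eta_j$. The squared singular values of $L_j$ consequently lie in $[1-2\eta_j,1+\eta_j]$. This gives $\|La-Ua\|\le4\eta_j$.

For general $a$, sum over its orthogonal components. The $j$th has norm at most $\operatorname{dist}(a,X_{j-1})$. ∎

## Appendix D. Proof of Theorem 2: Equivalence below the threshold

Assume $K=o(n^{s-2})$, which forces $s>2$. Put $\vartheta=\sqrt K\,\varepsilon_n=\sqrt N\,n^{-s/2}$, so that $\vartheta\to0$. By Lemmas A.1 and A.2 and by (2), replacing $B_\sigma$ with $S(f)$ changes the experiment by $O(\vartheta)$. We make this replacement.

### D.1. The ensemble as a diffusion

For $0\le t\le1$, put

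$$
v_t=1-t+tf,\qquad C_t=S(v_t),\qquad G_t=(S(f)-I)C_t^{-1},\qquad\varphi_t(f)=\frac{f-1}{1-t+tf}.
$$

We have $C_tG_t+G_tC_t=2S(f-1)$. Lemma A.2 and (B.1) give

$$
\|G_t-S(\mathcal I_R\varphi_t(f))\|_F\lesssim\varepsilon_n. \tag{D.1}
$$

Let $Y_t\in\mathbb H^K$ solve

$$
dY_t=G_tY_t\,dt+d\beta_t,\qquad Y_0=0,
$$

where $\beta$ is a standard Brownian motion and operators act on each member separately. The solution is $Y_t=C_t\int_0^tC_\tau^{-1}d\beta_\tau$. For each member and $\tau\le t$,

$$
\operatorname{Cov}(Y_\tau,Y_t)=\tau C_t=\tau(1-t)I+\tau t\,S(f).
$$

Thus $Y_1$ has the law of the ensemble, and $Y_t-tY_1$ is an independent standard Brownian bridge. Observing the path is equivalent to observing the ensemble.

Until section D.6, we restrict the parameter to $\Theta_0=\{\sigma\in\Theta:\|\sigma-\sigma_0\|_\infty\le\delta\}$. All bounds are uniform in $\sigma_0\in\Theta$, $\delta>0$ and $\sigma\in\Theta_0$. From now on, $\zeta_r$ denotes the variable of Lemma C.2 formed from the members of $Y_t/\sqrt t$.

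### D.2. A running pilot estimate

**Lemma D.1.** *There are $\mu\in(1/4,1/2)$ and estimators $\hat\sigma_t\in\Theta_0$, Borel in $(t,Y_t)$, such that $e_t=\|\hat\sigma_t^2-f\|_\infty$ satisfies*

$$
e_t\lesssim\min(1,\delta),\qquad(\mathbb Ee_t^4)^{1/4}\lesssim(Nt^2)^{-\mu}.
$$

*Proof.* The first bound holds for any estimator with values in $\Theta_0$. For the second, we first show that every $D\in\mathcal A$ satisfies

$$
\|D\|_\infty\lesssim\sup_{a\in V_r,\ |a|=1}|\langle a,Da\rangle|+r^{-s}. \tag{D.2}
$$

Fix $(x_0,\omega_0)$ with $\omega_0\le\omega_1$. Take a cell in $[0,\omega_1]$ that contains $\omega_0$, and let $h$ be the basis function of one of its interior nodes. Let $g=u_b(\rho(x_0,\cdot))$ with $b_\ell=(1-\ell/r)_+$. By (A.3), $\|\rho g\|_2\lesssim\|g\|_2/r$. For $a=gh$, this gives

$$
\Big|\frac{\langle a,Da\rangle}{|a|^2}-D(x_0,\omega_0)\Big|\lesssim\frac{\|D\|_{C^1}}r\lesssim\frac{\|D\|_\infty^{1-1/s}}r .
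$$

The last step is the interpolation inequality for Hölder norms. If $\omega_0>\omega_1$, the same bound holds with $g=1$ and a cell in $[\omega_1,1]$. Young's inequality now gives (D.2).

For $a\in V_r$, define the statistic

$$
Q(a)=\frac1t\Big(\frac{\|S(a)Y_t\|_2^2}{Kt}-(1-t)\|S(a)\|_F^2\Big).
$$

Lemma C.1 and the definition of $\zeta_r$ give $|Q(a)-\langle a,fa\rangle|\lesssim(\zeta_r/t+b_r)|a|^2$. From a fixed countable dense subset of $\Theta_0$, take the first $\hat\sigma_t$ that minimizes $\sup_{|a|=1}|Q(a)-\langle a,\hat\sigma_t^2a\rangle|$ to within $r^{-s}$. By (D.2),

$$
e_t\lesssim r^{-s}+\zeta_r/t+b_r .
$$

Put $z=Nt^2$. For large $n$ we have $z\le n^s$, so Lemma C.2 gives

$$
(\mathbb Ee_t^4)^{1/4}\lesssim r^{-s}+z^{-1/2}r^2\log^3r+r^4z^{-2/s}+r^{s/2}z^{-1/2}.
$$

Take $r\asymp z^\lambda$. At $\lambda=1/(4s)$, and apart from the logarithm, the four terms decay with exponents $1/4$, $1/2-1/(2s)$, $1/s$ and $3/8$. The last three exceed $1/4$. A slightly larger $\lambda$ makes all four exceed $1/4$ and keeps $r\le R$. If $z$ is too small to allow $r\ge r_0$, take $\hat\sigma_t=\sigma_0$. ∎

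### D.3. Weights with fixed total information

Write $\hat f_t=\hat\sigma_t^2$ and $\hat v_t=1-t+t\hat f_t$. For $0<t<1$, define functions of $(x,\omega)$ by

$$
\bar f_t=\frac{1-t}t\int_0^t\frac{\hat f_\tau\,d\tau}{(1-\tau)^2},\qquad
\gamma_t=\Big(\frac{4Kt\,\hat f_t\bar f_t}{(1-t+t\bar f_t)^3}\Big)^{1/2}.
$$

The function $\bar f_t$ is a weighted average of past estimates. Put $w_t=t\bar f_t/(1-t+t\bar f_t)$. It increases from 0 to 1, with derivative $\hat f_t/(1-t+t\bar f_t)^2$. Hence $\gamma_t^2=4Kw_t\dot w_t$, and

$$
\int_0^1\gamma_t^2\,dt=2K\qquad\text{at every }(x,\omega)\text{ and on every path.} \tag{D.3}
$$

Put $\bar e_t=\|\bar f_t-f\|_\infty$. The averaging weights increase in $\tau$, whereas $\tau^{-2\mu}$ is decreasing and integrable. So the weighted average of $\tau^{-2\mu}$ over $[0,t]$ is $O(t^{-2\mu})$. By Minkowski's inequality, $\bar e_t$ obeys the same two bounds as $e_t$.

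### D.4. Matching the drift

Define

$$
\hat b_t=S\big(\mathcal I_R\varphi_t(\hat f_t)\big)Y_t,\qquad
\psi_t=\gamma_t\,(\log\sigma-\log\hat\sigma_t).
$$

**Lemma D.2.** *There are partial isometries $U_t:\mathbb L\to\mathbb H^K$, Borel in $(t,Y_t)$ and not depending on $\sigma$, such that*

$$
\mathbb E\int_0^1\Big(\|G_tY_t-\hat b_t-U_t\psi_t\|_2^2+|\psi_t-U_t^*U_t\psi_t|^2\Big)dt\lesssim\vartheta^2+\Psi(\delta). \tag{D.4}
$$

*Here $\Psi$ does not depend on $n$, and $\Psi(\delta)\to0$ as $\delta\to0$.*

*Proof.* Put $a_t=\varphi_t(f)-\varphi_t(\hat f_t)=(f-\hat f_t)/(v_t\hat v_t)$. This function is bounded in $\mathcal A$, and $\|a_t\|_\infty\lesssim e_t$. We have

$$
G_tY_t-\hat b_t=S(\mathcal I_Ra_t)Y_t+\big[G_t-S(\mathcal I_R\varphi_t(f))\big]Y_t . \tag{D.5}
$$

The matrix in brackets is deterministic. By (D.1), the last term has mean square $O(\vartheta^2)$.

Put $\psi_t'=\sqrt{Kt\hat v_t}\;\mathcal I_Ra_t$. Both $\psi_t$ and $\sqrt{Kt\hat v_t}\,a_t$ equal $\sqrt{Kt}\,(f-\hat f_t)v_t^{-3/2}$ up to a factor $1+O(e_t+\bar e_t)$. Together with (B.1), this gives

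$$
|\psi_t-\psi_t'|\lesssim\sqrt{Nt}\;e_t(e_t+\bar e_t)+\vartheta . \tag{D.6}
$$

Apply Lemma C.3 to the spaces $V_r$, the inner product $Kt\langle a,\hat v_tb\rangle$, and the map $La=S(a)Y_t$. The dimension condition holds because $\dim V_R\lesssim n^{3/2}$. By Lemma C.1, the distortion on $V_r$ is $O(e_t+b_r+\zeta_r)$. By (B.1), the distance from $\mathcal I_Ra_t$ to the space preceding $V_r$ is $O(\sqrt{Nt}\min(e_t,r^{-s}))$.

Let $U$ be the resulting isometry. Define $U_t(\sqrt{Kt\hat v_t}\,a)=Ua$ for $a\in V_R$, and let $U_t$ vanish on the orthogonal complement of these functions. Then $U_t^*U_t\psi'_t=\psi'_t$, and

$$
\|S(\mathcal I_Ra_t)Y_t-U_t\psi_t'\|_2\lesssim\sqrt{Nt}\,\sum_r(e_t+b_r+\zeta_r)\min(e_t,r^{-s}). \tag{D.7}
$$

In view of (D.5), it remains to bound the right-hand sides of (D.6) and (D.7).

Since $s<4$ and $r\le\sqrt n$, the terms with $b_r$ contribute at most

$$
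\sqrt N\sum_r\big(n^{-2}r^{4-s}+n^{-s/2}r^{-s/2}\big)\lesssim\vartheta .
$$

By Lemma C.2, the terms with $\zeta_r$ have root mean square at most a constant times

$$
\sum_{r=2,4,8,\dots}r^2\log^3r\,\min(\delta,r^{-s}).
$$

This tends to zero with $\delta$, because $s>2$.

Choose $\kappa\in(0,1)$ with $\mu(4-2\kappa)>1$. We have $\sum_r\min(e_t,r^{-s})\lesssim e_t^{1-\kappa}$. So the remaining terms of (D.7), and the first term of (D.6), are $O(\sqrt{Nt}\,(e_t+\bar e_t)^{2-\kappa})$. By Lemma D.1 and the substitution $z=Nt^2$, their integrated mean square is at most a constant times

$$
\int_0^\infty\min(\delta,z^{-\mu})^{4-2\kappa}\,dz .
$$

This also tends to zero with $\delta$. ∎

### D.5. Change of measure

Add to the data an independent cylindrical Brownian motion $\beta'$ in $\mathbb L$, represented by its coordinates in an orthonormal basis. This does not change the experiment. Let $\widetilde{\mathbb P}_\sigma$ be the law of $(Y,\beta')$.

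Let $\widehat{\mathbb P}$ be the law under which $\hat\beta_t=Y_t-\int_0^t\hat b_\tau\,d\tau$ and $\beta'$ are independent Brownian motions. For fixed $n$, the drift $\hat b_t$ grows at most linearly in $Y_t$. Hence $\widehat{\mathbb P}$ can be constructed by Girsanov's theorem (Karatzas and Shreve, 1991, Corollary 3.5.16).

Define

$$
d\Xi_t=U_t^*\,d\hat\beta_t+(I-U_t^*U_t)\,d\beta'_t .
$$

By Lévy's characterization, $\Xi$ is a cylindrical Brownian motion in $\mathbb L$ under $\widehat{\mathbb P}$. Since $\psi_t$ is bounded, we can define probability measures $\mathbb Q_\sigma$ by

$$
\log\frac{d\mathbb Q_\sigma}{d\widehat{\mathbb P}}=\int_0^1\langle\psi_t,d\Xi_t\rangle-\frac12\int_0^1|\psi_t|^2dt .
$$

Under $\mathbb Q_\sigma$, the process $Y$ has drift $\hat b_t+U_t\psi_t$, and $\beta'$ has drift $(I-U_t^*U_t)\psi_t$. So the relative entropy of $\widetilde{\mathbb P}_\sigma$ with respect to $\mathbb Q_\sigma$ is half the left side of (D.4). By Pinsker's inequality,

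$$
\operatorname{TV}(\widetilde{\mathbb P}_\sigma,\mathbb Q_\sigma)^2\lesssim\vartheta^2+\Psi(\delta). \tag{D.8}
$$

We now identify the experiment $(\mathbb Q_\sigma)$. Define a statistic $Z$, through its inner products with elements of $\mathbb L$, by

$$
Z=\frac1{2K}\int_0^1\gamma_t\,\big(d\Xi_t+\gamma_t\log\hat\sigma_t\,dt\big).
$$

By (D.3), the log-density of $\mathbb Q_\sigma$ equals $2K\langle\log\sigma,Z\rangle-K|\log\sigma|^2$ plus terms that do not involve $\sigma$. Hence $Z$ is sufficient.

Under $\mathbb Q_\sigma$, the process $\Xi^\sigma_t=\Xi_t-\int_0^t\psi_\tau\,d\tau$ is a cylindrical Brownian motion. Using (D.3) again,

$$
Z=\log\sigma+\frac1{2K}\int_0^1\gamma_t\,d\Xi_t^\sigma .
$$

Test the last term against a fixed $g\in\mathbb L$. The result is the terminal value of a continuous martingale whose total quadratic variation is the constant $|g|^2/(2K)$. By the exponential martingale, it is centered Gaussian with that variance. Thus $Z$ has exactly the law (4).

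It follows that $(\mathbb Q_\sigma)$ is at distance zero from $\mathcal G_n$ restricted to $\Theta_0$. By (D.8),

$$
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{\sigma_0\in\Theta}\Delta\big(\mathcal E_n|_{\Theta_0},\mathcal G_n|_{\Theta_0}\big)=0. \tag{D.9}
$$

### D.6. Removing the restriction

The set $\Theta$ is compact in the sup norm. Each experiment has a $\Theta$-valued estimator $\tilde\sigma$ that is uniformly consistent in this norm. For the ensemble, use Lemma D.1 with $t=1$ and $\Theta_0=\Theta$. For $\mathcal G_n$, average $Z$ over the cells of a slowly refining partition of $\mathbb S^2\times[0,1]$, exponentiate, and take a nearly closest element of $\Theta$.

Fix $\delta$. Choose a finite continuous partition of unity $(p_i)$ on $\Theta$, subordinate to balls of radius $\delta$. For either direction of the comparison, let $\mathsf M_i$ be a kernel that attains the deficiency on the $i$th ball to within $1/n$. Define a global kernel by applying $\mathsf M_i$ with probability $p_i(\tilde\sigma)$.

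Replacing $p_i(\tilde\sigma)$ by $p_i(\sigma)$ changes the law of the output by at most $\sum_i\mathbb E|p_i(\tilde\sigma)-p_i(\sigma)|$. This tends to zero uniformly in $\sigma$. After the replacement, only kernels whose balls contain $\sigma$ are used. The global deficiency is therefore at most the largest local one plus $o(1)$.

Letting $\delta\to0$ and using (D.9) gives $\Delta(\mathcal E_n,\mathcal G_n)\to0$. ∎

## Appendix E. Proof of Theorem 2: Failure at the threshold

Let $s>0$, and suppose that $K\ge c_0n^{s-2}$ along a subsequence, with $c_0>0$. We work along this subsequence.

Fix a non-zero smooth function $\chi$ supported in $(0,\omega_1)$, with $|\chi|\le1$. Let $x_1$ be a Cartesian coordinate on the sphere. Put

$$
q=\sqrt n,\quad r=c_1\sqrt n,\quad g(x)=\cos(qx_1),\quad h(\omega)=\chi(\omega)\cos(r\omega),\quad a=c_2N^{-1/2}gh,
$$

where $c_1,c_2\in(0,1)$ are constants. Then $\|a\|_{C^s}\lesssim c_2N^{-1/2}n^{s/2}\le c_2/\sqrt{c_0}$. For small $c_2$, both $1$ and $1+a$ belong to $\Theta$. Also, $K|a|^2$ is bounded above and away from zero.

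Let $H=\sum_\ell h(\ell/n)\Pi_\ell$. By (A.3) and (A.2),

$$
\|\rho\,u_h\|_2^2\gtrsim r^2,\qquad\|\rho^2u_h\|_2^2\lesssim r^4/n^2 .
$$

By Taylor's formula, the mean of $(g(x)-g(y))^2$ over pairs at distance $\rho$ is at least $cq^2\rho^2-Cq^4\rho^4$. The commutator $[g,H]$ has kernel $(g(x)-g(y))\,u_h(\rho)$. For large $n$, we therefore have

$$
\|[g,H]\|_F^2\ge c\,q^2r^2-C\,q^4r^4/n^2=(c\,c_1^2-C\,c_1^4)\,n^2,
$$

with $c,C$ independent of $c_1$. Fix $c_1$ so that the right side is positive.

The operator $c_2N^{-1/2}gH$ has squared Frobenius norm $|a|^2$. Its antisymmetric part is $\frac12c_2N^{-1/2}[g,H]$, and $S(a)$ is a compression of its symmetric part. Hence, for some $c_3>0$,

$$
\|S(a)\|_F^2\le(1-c_3)\,|a|^2. \tag{E.1}
$$

We compare the Hellinger affinities $\int\sqrt{d\mathbb P\,d\mathbb Q}$ between the laws at the parameters $1$ and $1+a$. In the white-noise experiment, the affinity is

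$$
\exp\big(-\tfrac K4|\log(1+a)|^2\big)=\exp\big(-\tfrac K4|a|^2\big)+o(1).
$$

In the ensemble experiment, $B_1=I$ and $B_{1+a}=I+2S(a)+W(a)W(a)^{\mathsf T}$, where $\|W(a)\|\le N^{-1/2}$. If $\lambda_i$ are the eigenvalues of $B_{1+a}$, the affinity is

$$
\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{K/2}
=\exp\Big(-\frac{K}{16}(1+o(1))\sum_i(\lambda_i-1)^2\Big)
=\exp\big(-\tfrac K4\|S(a)\|_F^2\big)+o(1).
$$

By (E.1), this exceeds the white-noise affinity by an amount bounded away from zero. A Markov kernel cannot decrease the affinity, and the affinity is uniformly continuous in total variation. So $\operatorname{def}(\mathcal E_n,\mathcal G_n)$ stays bounded away from zero along the subsequence. ∎
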